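# A SHORT PROOF OF THE REGRET BOUND FOR GENERATIVE THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit algorithm can explore by imputing its missing rewards with a sequence model and playing the best action in the completed table. The main result of *Informed Exploration via Generative Modeling* bounds the regret of this algorithm by the usual Thompson sampling term plus a penalty for the model's excess prediction loss. We prove that bound, with the same constants and for arbitrary sequence models, from Hoeffding's lemma and Jensen's inequality alone. The proof attaches an importance-weighted sum of prediction errors to each action and evaluates it at the best action. It needs no mutual information, information ratio, Cauchy–Schwarz inequality or earlier regret bound. We also prove the paper's supporting simulation theorem, whose printed normalization needs a factor-of-two correction. The regret bound needs no correction.

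## 1 INTRODUCTION

Sequence models are trained to predict, but a bandit algorithm must also decide which data to collect. *Informed Exploration via Generative Modeling* (Anonymous; henceforth IEGM) shows that good prediction suffices. Its algorithm, posterior sampling via autoregressive generation (PS-AR), has small Bayesian regret whenever the model's log loss is nearly optimal.

IEGM transfers the problem to a simulated environment and bounds the regret of Thompson sampling there. The standard proof of such a bound is the information-ratio argument of Russo and Van Roy (2016), which compares each round's squared regret with the information gained about the best action. This note gives a direct argument instead. Its contributions are the following.

1. **Conceptual.** The regret of Thompson sampling is the expected value of one of $K$ explicit martingales, the one indexed by the best action. The factor $\log K$ comes from bounding one term of a sum by the whole sum (Section 3).
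2. **Theory.** Truncating the importance weights extends the same calculation to every policy. The effect of model error then reduces to the probability of one event per round. This proves IEGM's regret bound at full strength (Section 4).

## 2 PROBLEM FORMULATION

**Online Decision-Making Problem.** There are $K=|\mathcal A^{\rm new}|$ actions and $T$ rounds. Action $a$ has observed features $Z^{(a)}$ and potential rewards $R^{(a)}_{1:T}\in[0,1]^T$. Write $Z$ for all the features and $R$ for the $K\times T$ reward table. The history before round $t$ is

$$H_t=\big(Z,\,A_1,R_1^{(A_1)},\dots,A_{t-1},R_{t-1}^{(A_{t-1})}\big).$$

A policy $\pi$ draws $A_t$ from a distribution $\pi_t$ determined by $H_t$. Given $H_t$, this draw is independent of $R$. Let $A^*$ be the action with the largest row sum, with ties broken by a fixed rule. The per-round regret is

$$\Delta(\pi;p^*)=\frac1T\sum_{t=1}^T\mathbb E\big[R_t^{(A^*)}-R_t^{(A_t)}\big].$$

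**Data Generating Process.** The pairs $(Z^{(a)},R^{(a)}_{1:T})$ are independent draws from a law $p^*$.

**Assumption 1 (Exchangeable).** *Under $p^*$, permuting the entries of $R^{(a)}_{1:T}$ does not change its conditional law given $Z^{(a)}$.*

**Prediction Loss.** A sequence model $p$ specifies one-step conditional densities with respect to a fixed measure on $[0,1]$, such as counting measure on $\{0,1\}$ for clicks. Its loss is

$$\ell(p)=\mathbb E\Big[-\sum_{t=1}^T\log p\big(R_t^{(a)}\mid Z^{(a)},R_{1:t-1}^{(a)}\big)\Big].$$

Let $p(R\mid Z)$ be the product of these densities over the whole table. For the learned model $p_\theta$, set

$$\varepsilon:=K\{\ell(p_\theta)-\ell(p^*)\}=\mathbb E\log\frac{p^*(R\mid Z)}{p_\theta(R\mid Z)}.\tag{1}$$

We take $\varepsilon<\infty$, since otherwise the bounds are vacuous. The model $p_\theta$ need not be exchangeable.

## 3 POSTERIOR SAMPLING VIA AUTOREGRESSIVE GENERATION

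### 3.1 Key Insights: Regret as a Weighted Prediction Error

Define, under the true law,

$$\alpha_t(a)=\mathbb P(A^*=a\mid H_t),\qquad m_t(a)=\mathbb E[R_t^{(a)}\mid H_t].$$

Two observations motivate the proof.

**(1) Regret is a martingale evaluated at a random index.** Exact Thompson sampling has $\pi_t=\alpha_t$, so its expected reward in round $t$ is $\mathbb E[m_t(A^*)]$. Its total regret is therefore $\mathbb E[S(A^*)]$, where

$$S(a)=\sum_{t:\,A_t=a}\frac{R_t^{(a)}-m_t(a)}{\pi_t(a)}.$$

For a fixed action, $S(a)$ is a sum of martingale differences whose variance may be huge. At the best action, however, the expected squared weight in each round is $\sum_{a:\pi_t(a)>0}\alpha_t(a)\pi_t(a)/\pi_t(a)^2\le K$. An action with a large weight is both rarely played and rarely best.

**(2) Truncation handles every other policy.** When $\pi_t\ne\alpha_t$, divide by $\max\{\alpha_t(a),\pi_t(a)\}$ instead. The expected squared weight is still at most $K$. The regret left unaccounted for is at most the total variation distance

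$$d_t:=\sum_a\big(\alpha_t(a)-\pi_t(a)\big)_+ .$$

These weights appear only in the analysis.

### 3.2 The Algorithm

In each round, PS-AR (Algorithm 1 of IEGM) performs three steps.

1. For each action $a$, it gives $p_\theta$ the features $Z^{(a)}$ and the rewards observed so far from $a$, in order of observation.
2. It extends each of these sequences to length $T$ by autoregressive sampling, independently across actions.
3. It plays the action with the largest completed sum, using the fixed tie-breaking rule.

## 4 REGRET BOUND

The main result is Proposition 1 of IEGM, stated here without change of content.

**Proposition 1.** *Under Assumption 1, for every sequence model $p_\theta$,*

$$\Delta\big(\pi_{\text{PS-AR}}(p_\theta);p^*\big)\le\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac K2\{\ell(p_\theta)-\ell(p^*)\}}.$$

It follows by substituting the second lemma below into the first. Both are proved in Appendix A.

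**Lemma 1.** *For every policy $\pi$,*

$$\Delta(\pi;p^*)\le\sqrt{\frac{K\log K}{2T}}+\frac1T\sum_{t=1}^T\mathbb E[d_t].$$

**Lemma 2.** *Under Assumption 1, PS-AR satisfies $\mathbb E[d_t]\le\sqrt{\varepsilon/2}$ in every round.*

The change of measure used for Lemma 2 also gives IEGM's simulation theorem. In it, $\mathbb E_{p_\theta}$ keeps the true law of $Z$ and generates $R$ from $p_\theta$.

**Theorem 1.** *Let $\xi$ be uniform on $[0,1]$ and independent of $(Z,R)$. For every measurable $f$ with values in $[0,1]$,*

$$\big|\mathbb E_{p^*}f(Z,R,\xi)-\mathbb E_{p_\theta}f(Z,R,\xi)\big|\le\sqrt{\frac K2\{\ell(p_\theta)-\ell(p^*)\}}.$$

*For $\|f\|_\infty\le1$, the bound holds with its right side doubled.*

**The Normalization in Theorem 1.** IEGM prints the undoubled bound for all $\|f\|_\infty\le1$, and that version is false. Take $K=T=1$, $p^*=\mathrm{Bernoulli}(\frac12+\delta)$, $p_\theta=\mathrm{Bernoulli}(\frac12)$ and $f=2R-1$. The left side is $2\delta$, while $\sqrt{\varepsilon/2}=\delta+O(\delta^3)$ as $\delta\downarrow0$. So the factor two is necessary.

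**Why Proposition 1 Keeps Its Constant.** Realized regret does not lie in $[0,1]$, because a policy that switches actions can beat every fixed action. Treating it as a $[-1,1]$-valued function in Theorem 1 would double the penalty. The proof of Lemma 2 changes measure only for an indicator, so nothing is lost.

## 5 RELATED WORK

**Generative Thompson Sampling.** The algorithm, the statement of Proposition 1 and the idea of comparing with a simulator come from IEGM; see Cai et al. (2024) for a longer treatment. Zhang et al. (2025) give an information-theoretic analysis of a more general contextual problem. Their penalty is $\sqrt{2\varepsilon}$, where $\varepsilon$ is the excess loss on a whole task. Valdettaro et al. (2026) use information-theoretic tools to study short generated sequences from a correct model.

**Information-Theoretic Analyses.** The first term of Proposition 1, and the expansion of regret by conditioning on $A^*$, are due to Russo and Van Roy (2016). Bubeck et al. (2015) observed that the argument allows arbitrary priors on reward sequences. Wen et al. (2021) and Qin et al. (2022) extended it to approximate sampling.

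The closest statement to Lemma 1 is Theorem 2 of Qin et al., which covers every policy in a linear-Gaussian bandit with a Hellinger remainder. Their decomposition uses $\sqrt{\alpha_t\pi_t}$ where ours has $\min\{\alpha_t,\pi_t\}$. Table 1 shows which steps the present proof removes.

| Step | Information-ratio proofs | This proof |
|---|---|---|
| One round | Expand mutual information into KL divergences; apply a Pinsker-type inequality; apply Cauchy–Schwarz over actions | Hoeffding's lemma |
| All rounds | Cauchy–Schwarz over time; chain rule for mutual information; entropy bound | Jensen's inequality for a sum of $K$ exponentials |
| Model error | Transfer the whole regret to a simulator, or separately estimate a Hellinger remainder | Change measure for one event |

Table 1: The steps in the two arguments.

**Importance Weighting.** The closest method is that of Zimmert and Lattimore (2019), who already use importance-weighted estimates in a Bayesian analysis of Thompson sampling. They bound the stability of mirror descent and telescope Bregman divergences between successive posteriors. Our argument never compares successive posteriors.

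The individual tools are standard. Exponential bounds for importance-weighted rewards appear in Auer et al. (2002), and truncated weights in Ionides (2008). Inequality (5) below is the usual proof of the sub-Gaussian maximal inequality, and (4) is a textbook proof of Pinsker's inequality with a conditioning added (Boucheron et al., 2013). We claim no new idea for Theorem 1. The reordering in Appendix A.3 is the reward-stack model (Lattimore and Szepesvári, 2020). What we believe is new is the proof of Lemma 1 and the resulting route to Proposition 1.

## 6 DISCUSSION

The proof shows where each hypothesis is used. Lemma 1 needs only bounded rewards. Exchangeability enters once, to show that listing the observed rewards first does not change the law of the table. This is why a left-to-right training loss controls an algorithm that observes entries adaptively.

**Limitations.** We do not improve the rate. For exact Thompson sampling, other potentials remove the factor $\log K$ (see Zimmert and Lattimore, 2019). IEGM also states a comparison between real and simulated regret for arbitrary policies, its equation 5. We do not use it, and Theorem 1 gives it directly only with a doubled penalty. Our description of IEGM's argument is based on its main text, not its appendix.

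## REFERENCES

Anonymous. Informed exploration via generative modeling. Manuscript under double-blind review.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Conference on Learning Theory*, 2015.

T. Cai, H. Namkoong, D. Russo, and K. W. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2):295–311, 2008.

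T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. In *Advances in Neural Information Processing Systems*, 2022.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

F. Valdettaro, I. S. Jayasekera, K. W. Zhang, A. A. Faisal, and Y. Li. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909, 2026.

Z. Wen, I. Osband, C. Qin, X. Lu, M. Ibrahimi, V. Dwaracherla, M. Asghari, and B. Van Roy. From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224, 2021.

K. W. Zhang, T. Cai, H. Namkoong, and D. Russo. Contextual Thompson sampling via generation of missing data. In *Advances in Neural Information Processing Systems*, 2025.

J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In *Advances in Neural Information Processing Systems*, 2019.

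## A PROOFS

Hoeffding's lemma (Hoeffding, 1963) states that if $V\in[0,1]$, $\mathcal G$ is a $\sigma$-field, and $s$ is real and $\mathcal G$-measurable, then

$$\mathbb E\big[e^{s(V-\mathbb E[V\mid\mathcal G])}\mid\mathcal G\big]\le e^{s^2/8}.\tag{2}$$

Indeed, the logarithm of the left side has value and slope zero at $s=0$. Its second derivative is the variance of $V$ under a tilted law, which is at most $1/4$. We also use

$$\inf_{\lambda>0}\Big(\frac x\lambda+\frac{\lambda y}8\Big)=\sqrt{\frac{xy}2}\qquad(x,y\ge0).\tag{3}$$

### A.1 Proof of Theorem 1

Let $P\ll Q$ be probability laws whose likelihood ratio $\Lambda=dP/dQ$ satisfies $\mathbb E_P\log\Lambda=\varepsilon$. For $f\in[0,1]$ and any $\sigma$-field $\mathcal G$, put $g=f-\mathbb E_Q[f\mid\mathcal G]$. For $\lambda>0$, Jensen's inequality and (2) give

$$\lambda\,\mathbb E_P[g]-\varepsilon=\mathbb E_P\log\frac{e^{\lambda g}}{\Lambda}\le\log\mathbb E_Q\,e^{\lambda g}\le\frac{\lambda^2}8.$$

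By (3),

$$\mathbb E_P\big[f-\mathbb E_Q[f\mid\mathcal G]\big]\le\sqrt{\varepsilon/2}.\tag{4}$$

By (1), this applies to the laws of $(Z,R,\xi)$ under $p^*$ and $p_\theta$. Take $\mathcal G$ trivial and use both $f$ and $1-f$. For $\|f\|_\infty\le1$, apply the result to $(1+f)/2$. ∎

### A.2 Proof of Lemma 1

Let $w_t(a)=1/\max\{\alpha_t(a),\pi_t(a)\}$, with $w_t(a)=0$ if both probabilities vanish. For $\lambda>0$, define

$$X_t(a)=\mathbf 1\{A_t=a\}\Big[\lambda w_t(a)\big(R_t^{(a)}-m_t(a)\big)-\frac{\lambda^2}{8}w_t(a)^2\Big].$$

This is a function of $H_{t+1}$. Since $A_t$ is independent of $R$ given $H_t$, (2) gives $\mathbb E[e^{X_t(a)}\mid H_t]\le1$. Hence $\mathbb E\,e^{\sum_tX_t(a)}\le1$ for each $a$, and by Jensen's inequality,

$$\mathbb E\sum_tX_t(A^*)\le\log\mathbb E\sum_ae^{\sum_tX_t(a)}\le\log K.\tag{5}$$

To evaluate the left side, let $m_t^*(a)=\mathbb E[R_t^{(a)}\mid H_t,A^*=a]$, taken as $0$ when $\alpha_t(a)=0$. Dropping $t$ and $a$ from the notation, the weights satisfy

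$$\alpha\pi w=\min\{\alpha,\pi\},\qquad\alpha\pi w^2\le1.$$

In particular $\mathbb E|X_t(A^*)|\le\lambda+\lambda^2K/8$, so the left side of (5) is well defined. Using conditional independence again,

$$\begin{aligned}
\mathbb E[X_t(A^*)\mid H_t]
&=\lambda\sum_a\min\{\alpha,\pi\}\,(m^*-m)-\frac{\lambda^2}8\sum_a\alpha\pi w^2\\
&\ge\lambda\sum_a\big[\alpha m^*-(\alpha-\pi)_+-\pi m\big]-\frac{\lambda^2K}8\\
&=\lambda\Big(\mathbb E\big[R_t^{(A^*)}-R_t^{(A_t)}\mid H_t\big]-d_t\Big)-\frac{\lambda^2K}8 .
\end{aligned}$$

The inequality uses $\min\{\alpha,\pi\}=\alpha-(\alpha-\pi)_+\le\pi$ and $m,m^*\in[0,1]$. Substituting into (5) gives

$$T\Delta(\pi;p^*)-\sum_t\mathbb E[d_t]\le\frac{\log K}\lambda+\frac{\lambda KT}8.$$

Apply (3) and divide by $T$. ∎

### A.3 Proof of Lemma 2 and Proposition 1

After round $T$, move the observed entries in each row of $R$ to the front, preserving the order within the observed and unobserved groups. Call the resulting table $Y$. Row sums are unchanged, so $A^*$ is the best row of $Y$. The $n$th play of $a$ returned $Y_n^{(a)}$, so $H_t$ is a function of $(Z,Y,A_{1:t-1})$.

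For each fixed action sequence $a_{1:T}$, this reordering is a fixed permutation of each row. By Assumption 1 and independence of the rows, the density of $(Y,A_{1:T})$ given $Z=z$ is therefore

$$p^*(y\mid z)\prod_{s=1}^T\pi_s(a_s),\tag{6}$$

where $\pi_s$ is evaluated at the history determined by $(z,y,a_{1:s-1})$. Thus the law $P$ of $(Z,Y,A_{1:T})$ is that of the following experiment: draw $(Z,Y)$ from $p^*$ and run PS-AR, reading each row from left to right.

Let $Q$ be the law of the same experiment with $Y\mid Z$ drawn from $p_\theta$. The action factors in (6) cancel in $dP/dQ$, so $\mathbb E_P\log(dP/dQ)=\varepsilon$ by (1).

Under $Q$, the density of $(Y,A_{1:t-1})$ given $Z=z$ is $p_\theta(y\mid z)\prod_{s<t}\pi_s(a_s)$, and the action factors depend only on $H_t$. So, given $H_t$, the unread parts of the rows are independent $p_\theta$-continuations of the parts already read. This is exactly the law from which PS-AR imputes them, and hence

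$$Q(A^*=a\mid H_t)=\pi_t(a).$$

Finally, let $B=\{a:\alpha_t(a)>\pi_t(a)\}$, a set determined by $H_t$, and let $f=\mathbf 1\{A^*\in B\}$. By (4),

$$\mathbb E[d_t]=\mathbb E_P\sum_{a\in B}\big(\alpha_t(a)-\pi_t(a)\big)=\mathbb E_P\big[f-\mathbb E_Q[f\mid H_t]\big]\le\sqrt{\varepsilon/2}.$$

This proves Lemma 2. Substituting it into Lemma 1 proves Proposition 1. ∎
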